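\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}

\title{Tight Iteration Exponents for Newton's Method in\\ Nonnegative Kullback-Leibler Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Updating one factor in Nonnegative Matrix Factorization (NMF) with the Kullback-Leibler (KL) divergence amounts to solving convex Poisson regression problems. The KL-HALS algorithm applies Newton's method to them. For data with total count $n$, the theory of self-concordance guarantees convergence in about $n$ iterations. We determine the worst-case number of iterations up to a logarithmic factor, assuming that the quadratic surrogates are minimized exactly and that the starting point is within a polynomial factor of the uniform one. It is $n$ for exact line search, $n^{1/2}$ for the classical damped step, and $n^{1/3}$ for a step that we propose, which is damped by the largest relative change of a fitted value. The exponent $1/3$ is optimal among all step sizes that never let the loss exceed its initial value. The proposed step also needs only logarithmically many iterations per unit of rank. In contrast, full steps and exact line search can need $\Omega(n)$ iterations at constant rank.
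\end{abstract}

\section{Introduction}

Given $V\in\R_+^{M\times N}$ and a rank $R$, KL-NMF looks for factors $W\in\R_+^{M\times R}$ and $H\in\R_+^{R\times N}$ that minimize $\KL(V\Vert WH)$. This is maximum likelihood estimation for Poisson counts. When $W$ is fixed, each column $v$ of $V$ gives a convex problem
\begin{equation}\label{eq:nnkl}
\min_{h\in\R_+^R}\ \KL(v\Vert Wh).\tag{NNKL}
\end{equation}
The same problem arises in emission tomography and in the estimation of mixture proportions.

The usual solver is the Multiplicative Updates (MU) algorithm \cite{LS,HG}. Lesens, Cohen and U\c{c}ar \cite{LCU} proposed to minimize instead the second-order Taylor expansion of the loss over the nonnegative orthant, and showed that this can be done efficiently. Their algorithm comes in two versions. KL-HALS takes full Newton steps. It is fast in experiments but has no guarantee. KL-HALS-descent takes the damped steps of self-concordance theory \cite{NN,TKC15}. It always decreases the loss, but on many datasets it hardly moves. They conclude by asking whether the guarantees of self-concordance can be strengthened for \eqref{eq:nnkl}, and whether larger steps can be justified.

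We answer the question behind these two: \emph{how fast can one go along Newton directions, and with which step size?} Let $n$ be the total count $\|v\|_1$, in units of the smallest positive count, and let $r\le R$ be the rank of the rows of $W$ that have a positive count. Table~\ref{tab:main} summarizes our results. There are three of them.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
step size & upper bound & lower bound\\
\hline
full step (KL-HALS), Armijo backtracking & not studied here & $\Omega(n)$\\
exact line search & $O(n\log n)$, classical & $\Omega(n)$\\
damped step (KL-HALS-descent) & $O(\sqrt n\log n)$ & $\Omega(\sqrt n)$\\
proposed step & $O(\min\{r,n^{1/3}\}\log n)$ & $\Omega(\min\{r,n^{1/3}\})$\\
any steps keeping the loss below its initial value & & $\Omega(\min\{r,n^{1/3}\})$\\
\hline
\end{tabular}
\caption{Worst-case number of exact Newton iterations needed to come within $1$ of the optimal loss, in the units of Section~\ref{sec:structure}, from a $2n^3$-balanced starting point (Definition~\ref{def:bal}).}
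\label{tab:main}
\end{table}

First, long steps can be slow. We build an instance with $r\le3$ on which every full step is also the best feasible step, and yet the error is still $\Omega(n)$ after $\Omega(n)$ iterations. The classical bound is therefore attained by exact line search.

Second, shorter steps beat the classical bound by a polynomial factor. KL-HALS-descent, with no modification, needs about $\sqrt n$ iterations. If the Newton decrement in its step size is replaced by twice the largest relative change of a fitted value, this drops to about $\min\{r,n^{1/3}\}$. This is also below the square-root bounds of path-following methods. On the instance where line search needs $\Omega(n)$ iterations, the proposed step needs $O(\log n)$.

Third, the proposed step is optimal up to a logarithmic factor. The lower bound holds on a single instance for all step sizes that never let the loss exceed its initial value, even if they are chosen with full knowledge of the instance.

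All results concern the convex problem \eqref{eq:nnkl}. As in the convergence analysis of \cite{LCU}, the quadratic surrogates are minimized exactly. Section~\ref{sec:background} sets up the problem and reviews earlier work. Section~\ref{sec:main} presents the step size and states the theorems, which are proved in the appendices.

\section{Background and related work}\label{sec:background}

\subsection{Notation}
Inequalities and divisions between vectors are entry-wise. We write $A_j$ for the $j$th column of $A$, $e_j$ for the $j$th unit vector, and $t_+=\max(t,0)$. The constants hidden by $O$, $\Omega$ and $\Theta$ are absolute. For $t>-1$ we set $\varphi(t)=t-\log(1+t)$, and we use the elementary bounds
\begin{equation}\label{eq:phi}
\frac{\min(t^2,|t|)}{4}\le\varphi(t)\le\frac{t^2}{2\min(1,1+t)}.
\end{equation}

\subsection{Structure of the problem}\label{sec:structure}
We assume that $v\ne0$, that $W$ has no zero column and that the loss is finite somewhere. Dividing $v$ and $h$ by the smallest positive entry of $v$ divides the loss by the same number. We can thus assume that \emph{the smallest positive count is $1$}, which is the normalization used for the damped step in \cite{LCU}. We set $n=\|v\|_1$.

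Let $A$ consist of the rows of $W$ with $v_i>0$, let $r$ be its rank, and let $c=W^T\one>0$. Up to a constant, the loss is
\begin{equation}\label{eq:f}
f(h)=c^Th-\sum_i v_i\log(Ah)_i .
\end{equation}
From now on $i$ ranges over the rows of $A$, so that $v_i\ge1$. Conversely, every function \eqref{eq:f} with $A\ge0$ and $c>0$ is, up to a constant, an instance of \eqref{eq:nnkl}. To see this, take for $W$ the matrix $tA$ with $t>0$ small, and append the row $c^T-t\one^TA$ with count zero.

Fix a minimizer $h^*$. Optimality under scaling gives $c^Th^*=n$. We measure the error by
\[
G(h)=f(h)-f(h^*)\qquad\text{and}\qquad \Psi(h)=\nabla f(h)^T(h-h^*).
\]
With $b=Ah^*/Ah-\one$, a direct computation gives
\begin{equation}\label{eq:psi}
\Psi(h)=c^T(h-h^*)+\sum_iv_ib_i=G(h)+\sum_iv_i\varphi(b_i).
\end{equation}
The starting point $h^0$ always has finite loss, and we write $\Delta=G(h^0)$.

\begin{definition}\label{def:bal}
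A point $h^0$ is \emph{$\kappa$-balanced} if $c^Th^0\le n$ and $c_jh^0_j\ge n/\kappa$ for all $j$.
\end{definition}

The uniform point $h^0_j=n/(Rc_j)$ is $R$-balanced. If $h^0$ is $\kappa$-balanced, then every $h\ge0$ with $c^Th\le n$ satisfies $h\le\kappa h^0$. Applying this to $h^*$ gives
\begin{equation}\label{eq:start}
\Delta\le n\log\kappa,\qquad \Psi(h^0)\le n\kappa .
\end{equation}

\subsection{Second-order algorithms}
Let $h\ge0$ with $x=Ah>0$, and let $Q_h$ be the second-order Taylor expansion of $f$ at $h$. A \emph{Newton point} of $h$ is a minimizer $s$ of $Q_h$ over $\R_+^R$. The next iterate is $h^+=h+\alpha d$, where $d=s-h$ and $\alpha$ is the step size. We set
\[
u=\frac{Ad}{x},\qquad U=\|u\|_\infty,\qquad \lambda^2=\sum_iv_iu_i^2,\qquad \delta=-\nabla f(h)^Td .
\]
The vector $u$ holds the relative changes of the fitted values, and $\lambda\ge U$ is the Newton decrement. Since $As\ge0$, we have
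\begin{equation}\label{eq:onesided}
u\ge-\one .
\end{equation}
This one-sided bound is the property of \eqref{eq:nnkl} that self-concordance does not see.

Up to a constant, $Q_h(s)=c^Ts+\frac12\sum_iv_i(1-u_i)^2$. Newton points therefore exist, and they all have the same $u$. They are characterized by
\begin{equation}\label{eq:kkt}
s\ge0,\quad \pi\ge0,\quad \pi^Ts=0,\qquad\text{where}\quad \pi=c-A^Ty,\quad y_i=\frac{v_i(1-u_i)}{x_i}.
\end{equation}
Here $\pi=\nabla Q_h(s)$. Expanding $\pi^Ts=0$, $\pi^T(h-s)\ge0$ and $\pi^T(h^*-s)\ge0$ yields, in this order,
\begin{equation}\label{eq:vi}
c^Ts=n-\lambda^2,\qquad \delta\ge\lambda^2,\qquad \sum_iv_ib_iu_i\ge\Psi(h)-\delta+\lambda^2 .
\end{equation}

KL-HALS uses $\alpha=1$. KL-HALS-descent uses the \emph{damped step} $\alpha=1/(1+\lambda)$. \emph{Exact line search} minimizes $f(h+\alpha d)$ over all $\alpha\ge0$ with $h+\alpha d\ge0$. Newton directions with a line search are also the basis of standard solvers for mixture proportions \cite{Wang,KCSA}.

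\subsection{Known iteration bounds}
Tran-Dinh et al.\ \cite{TKC15}, extending Nesterov and Nemirovskii \cite{NN}, show that the proximal Newton method reaches accuracy $\eps$ in $O(\Delta+\log\log(1/\eps))$ iterations. In its first phase, each step is only known to decrease the loss by a constant. Path-following methods obtain square-root bounds by applying Newton steps to a sequence of modified objectives \cite{TKC14,DN}. Karimireddy et al.\ \cite{KSJ} prove a linear rate that depends on how much the Hessian varies over a sublevel set, which is not bounded by a constant for \eqref{eq:nnkl}. For comparison, $k$ iterations of MU from the uniform point give an error of $O(n\log(R)/k)$; see \cite{CL} and the references therein.

Our proofs build on several earlier ideas. Charging directions with a large entry to the change of an energy is the mechanism behind the exponent $1/3$ in the maximum flow algorithm of Christiano et al.\ \cite{CKMST}. The closest result in spirit is due to Vladu \cite{Vladu}, who obtains this exponent for an interior point method with adaptive steps on problems defined by M-matrices. The last sum in \eqref{eq:psi} is a Bregman divergence to the optimum, the usual potential for mirror descent \cite{BBT}.

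On the side of lower bounds, Powell \cite{Powell} used a discretized circle to show that Karmarkar's algorithm can take a number of iterations linear in the number of constraints. Our line search instance has a similar geometry. Todd and Ye \cite{TY} proved a lower bound with exponent $1/3$ for long-step interior point methods in linear programming. Our bound for arbitrary step sizes uses instead a chain that reveals one coordinate at a time, as in first-order complexity \cite{Nesterov}. None of these results covers Newton's method on \eqref{eq:nnkl}.

\section{The proposed step size}\label{sec:main}

We begin with the limits of the step sizes in current use (Section~\ref{sec:usual}). We then define the proposed one (Section~\ref{sec:algo}), bound its number of iterations (Section~\ref{sec:cvg}) and show that this bound is tight (Section~\ref{sec:opt}).

\subsection{On the usual step sizes}\label{sec:usual}

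The damped step is short whenever a large count has to be fitted.

\begin{proposition}\label{prop:damped}
Let $n\ge10$, $W=I_2$, $v=(n-1,1)$ and $h^0=(n/2,n/2)$. With damped steps, $G(h^k)\ge n/20$ for all $k\le\sqrt{n-1}/5$.
\end{proposition}
\begin{proof}
Each step has $\alpha|u_1|\le1/\sqrt{n-1}$. Hence $h^k_1\le e^{1/5}n/2\le0.68(n-1)$, and $G(h^k)\ge(n-1)\varphi(-0.32)\ge n/20$.
\end{proof}

The natural remedy is to take the step that decreases the loss the most. In the worst case, this is slower still.

\begin{theorem}\label{thm:ls}
Exact line search always reaches $G\le1$ within $80\Delta+1$ iterations. Conversely, for every $K\ge1$ there is an instance with integer counts and a $2n^3$-balanced starting point, with $r\le3$ and $M,R,n,\Delta=\Theta(K)$, on which
\[
G(h^k)\ge200(K-k)\qquad(0\le k\le K)
\]
for each of the following rules: full steps, exact line search, and Armijo backtracking from $\alpha=1$ with a sufficient decrease parameter at most $1/2$.
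\end{theorem}
\begin{proof}
See Appendix~\ref{app:ls}.
\end{proof}

The columns of this instance lie on a parabola, and the rows of count $1$ are nearly tangent to it. Each full step lands on a single column, where one fitted value is very small. The curvature of that term then stops the next step at the neighboring column.

\subsection{Algorithm}\label{sec:algo}

We propose the step size
\begin{equation}\label{eq:step}
\alpha=\frac1{1+2\|u\|_\infty}.
\end{equation}
It is at least half the damped step, and it can be longer by a factor of order $\sqrt n$. It does not involve the smallest count, and it tends to $1$ near the optimum.

Algorithm~\ref{alg:main} gives the resulting factor update. Only the step size differs from \cite{LCU}. Computing it for all columns costs $O(\mathrm{nnz}(V)R)$, against $O(\mathrm{nnz}(V)R^2)$ for the Hessians.

\begin{algorithm}[h]
\caption{One update of $H$ with the proposed step size}\label{alg:main}
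\begin{algorithmic}[1]
\FOR{each nonzero column $v$ of $V$ and the matching column $h$ of $H$}
\STATE Compute a Newton point $s$ of $h$
\STATE $U:=\max_{i:\,v_i>0}\left|(Ws)_i/(Wh)_i-1\right|$
\STATE $h:=h+(s-h)/(1+2U)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence results}\label{sec:cvg}

\begin{theorem}\label{thm:upper}
Let $0<\eps\le1/4$ and $L=\log(2+\Psi(h^0))$.
\begin{enumerate}
\item With the step size \eqref{eq:step}, $G\le\eps$ after
$O\big(\Delta^{1/3}L^{2/3}+L+\log\log(1/\eps)\big)$ iterations.
\item With the damped step, $G\le\eps$ after
$O\big(\Delta^{1/2}L^{1/2}+L+\log\log(1/\eps)\big)$ iterations.
\item If $h^0$ is $\kappa$-balanced, then with the step size \eqref{eq:step}, $G\le\eps$ after
\[
O\big(\min\{r,n^{1/3}\}\log(2n\kappa)+\log\log(1/\eps)\big)
\]
iterations, and $G\le\eps n$ after $O(r\log(\kappa/\eps))$ iterations.
\end{enumerate}
\end{theorem}
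\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The last bound does not depend on the counts, so it also applies to real-valued data with tiny entries. Starting from uniform columns, $O(R\log(R/\eps))$ calls to Algorithm~\ref{alg:main} minimize $\KL(V\Vert WH)$ over $H$ to within $\eps\sum_{i,j}V_{i,j}$.

The proof follows two quantities besides the loss: the minimal value of the surrogate, and a combination of our two error measures,
\[
E(h)=\min_{z\ge0}Q_h(z),\qquad P(h)=\Psi(h)+36\,G(h).
\]

\begin{lemma}\label{lem:step}
Let $h\ge0$ have finite loss, and let $\mu=f(h)-E(h)$.
\begin{enumerate}
\item[(a)] We have $f(h+d/2)\le f(h)-\mu/2$ and $\lambda^2\le\delta\le2\mu\le4G(h)$.
\end{enumerate}
Let now $\alpha$ be the step size \eqref{eq:step} or the damped step, and let $\sigma=1-\alpha U$. Then
\begin{enumerate}
\item[(b)] $f(h)-f(h^+)\ge\alpha\delta/2$;
\item[(c)] $\alpha U^3\le24\big(E(h)-E(h^+)\big)+98\big(f(h)-f(h^+)\big)$;
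\item[(d)] $P(h^+)\le(1-\alpha\sigma/148)\,P(h)$;
\item[(e)] $\Psi(h^+)\le12\,\Psi(h)^{3/2}$ whenever $\Psi(h)\le1/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

The exponent $1/3$ comes from (c) and (d). By (d), about $U$ steps of size $1/U$ halve $P$. By (c), each of them uses about $U^2$ from a total budget of order $\Delta$. Steps much shorter than $\Delta^{-1/3}$ are therefore rare.

\subsection{Optimality}\label{sec:opt}

Call a sequence $h^0,h^1,\dots$ in $\R_+^R$ \emph{Newton-guided} if, for some Newton points $s^k$ of $h^k$ and for all $k$,
\begin{itemize}
\item $f(h^k)\le f(h^0)$, and
\item $h^k_j\le h^0_j$ for every $j$ such that $s^0_j=\dots=s^{k-1}_j=0$.
\end{itemize}
The second condition holds for all feasible step sizes $\alpha_k\ge0$, including steps larger than $1$. It also allows minimizing $f$ exactly over all the coordinates that have appeared in a Newton point.

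\begin{theorem}\label{thm:lower}
For every $m\ge2$ there is an instance with integer counts, $M=m+2$, $R=m+1$ and $n=20000m^3+m$, and a $2n^3$-balanced starting point, such that every Newton-guided sequence satisfies
\[
G(h^k)\ge n/2000\qquad\text{for all }k\le m/2 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Given upper bounds on the rank and on the total count, taking $m$ as large as they allow yields the last two lower bounds of Table~\ref{tab:main}.

\section{Conclusion}

For Newton's method on \eqref{eq:nnkl}, the step size determines the exponent of the worst-case complexity. It is $1$ for exact line search, $1/2$ for the damped step, and $1/3$ for the step \eqref{eq:step}, which no descending step size improves. The guarantees of self-concordance can thus be strengthened, and larger descending steps do exist, but the greediest ones lose the improvement.

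These are worst-case statements. They do not contradict the good behavior of full steps observed in \cite{LCU}, and we have not tested the proposed step numerically. It would be useful to extend the analysis to surrogates minimized by a few HALS sweeps, and to the nonconvex iteration that alternates single updates of $W$ and $H$.

\appendix

\section{Proof of Lemma~\ref{lem:step}}\label{app:lemma}

We have $\mu=\delta-\lambda^2/2$ and
\begin{equation}\label{eq:line}
f(h+td)=f(h)-t\delta+\sum_iv_i\varphi(tu_i).
\end{equation}

\paragraph{Part (a).} By \eqref{eq:phi} and \eqref{eq:onesided}, $\varphi(u_i/2)\le u_i^2/4$. So \eqref{eq:line} gives $f(h+d/2)\le f(h)-\mu/2$, and in particular $\mu\le2G(h)$. The inequality $\delta\ge\lambda^2$ of \eqref{eq:vi} gives $\delta\le2\mu$.

\medskip
For the other parts, note that both step sizes satisfy $\alpha\le1/(1+U)$. With $a=\min(1,U)$, it follows that
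\begin{equation}\label{eq:range}
u_i\in[-a,U],\qquad \alpha a\le\tfrac12,\qquad \alpha U<1,\qquad \alpha\le\sigma\le\min(1,1+\alpha u_i).
\end{equation}

\paragraph{Part (b).} By \eqref{eq:phi} and \eqref{eq:range}, $\varphi(\alpha u_i)\le\alpha u_i^2/2$. By \eqref{eq:line}, the loss decreases by at least $\alpha\mu\ge\alpha\delta/2$.

\paragraph{Part (c).} We keep $s$ fixed and move the expansion point $h_t=h+td$. When we differentiate the Taylor polynomial in $t$, all terms cancel except the third-order one. Since $s-h_t=(1-t)d$,
\[
\frac{d}{dt}Q_{h_t}(s)=\frac12\nabla^3f(h_t)[d,s-h_t,s-h_t]=-\sum_iv_i\frac{(1-t)^2u_i^3}{(1+tu_i)^3}.
\]
As $E(h)=Q_h(s)$ and $E(h^+)\le Q_{h^+}(s)$, we get
\[
E(h)-E(h^+)\ge\sum_iv_i\int_0^\alpha\frac{(1-t)^2u_i^3}{(1+tu_i)^3}\,dt .
\]
If $u_i\ge0$, then $1+tu_i\le2$ and $\int_0^\alpha(1-t)^2dt\ge\alpha/3$, so the integral is at least $\alpha u_i^3/24$. If $u_i<0$, then $|u_i|\le1$ and $1+tu_i\ge\max(1-t,1/2)$, so the integral is at least $-2\alpha u_i^2$. Using $v_i\ge1$,
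\[
\alpha U^3\le\alpha\sum_{u_i\ge0}v_iu_i^3+\alpha\lambda^2\le24\big(E(h)-E(h^+)\big)+49\,\alpha\lambda^2 .
\]
By (a) and (b), $\alpha\lambda^2\le2(f(h)-f(h^+))$, which proves (c).

\paragraph{Part (d).} The step replaces $1+b_i$ by $(1+b_i)/(1+\alpha u_i)$, and $c^Td=\sum_iv_iu_i-\delta$. Thus \eqref{eq:psi} gives
\begin{equation}\label{eq:identity}
\frac{\Psi(h)-\Psi(h^+)}{\alpha}=\delta-\sum_i\frac{\alpha v_iu_i^2}{1+\alpha u_i}+\sum_i\frac{v_ib_iu_i}{1+\alpha u_i}\ \ge\ \sum_i\frac{v_ib_iu_i}{1+\alpha u_i}.
\end{equation}
The inequality uses $\alpha\le1+\alpha u_i$ and $\lambda^2\le\delta$. To compare the last sum with $\sum_iv_ib_iu_i$, define $\theta$ and $q$ by
\[
\theta=\frac1{(1-\alpha a)(1+\alpha U)},\qquad \frac{t}{1+\alpha t}=\theta\,\big(t-q(t)\big)\quad\text{for }t\in[-a,U].
\]
By \eqref{eq:range} and $a\le U$, we have $1/2\le\theta\le4/3$. The function $q$ is convex, and $q(-a)=q(U)=\alpha aU$. Moreover $0<1/(\theta(1+\alpha t))\le1+\alpha U<2$. The numbers $q_i=q(u_i)$ therefore satisfy
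\[
q_i\le1-\sigma,\qquad |q_i|\le|u_i| .
\]
For $z<1$ we have $b_iz\le\varphi(b_i)+\varphi(-z)$, since the difference of the two sides is $\varphi\big((1+b_i)(1-z)-1\big)$. We apply this with $z=q_i/(1-\sigma/2)$, for which $1-z\ge\sigma/2$. With \eqref{eq:phi}, we obtain
\begin{equation}\label{eq:young}
b_iq_i\le(1-\sigma/2)\,\varphi(b_i)+2q_i^2/\sigma .
\end{equation}

We claim that $\sum_iv_iq_i^2/\sigma\le6\lambda^2$. This is clear if $\sigma\ge1/2$, which always holds for the step \eqref{eq:step}. Otherwise $\alpha=1/(1+\lambda)$ and $\alpha U>1/2$. Then $\lambda\ge U>1$, and some row $\ell$ has $u_\ell=U$. For this row $0\le q_\ell\le1$, so
\[
v_\ell q_\ell^2/\sigma\le v_\ell/\alpha\le2v_\ell U\le2\lambda^2.
\]
For the other rows, $\lambda-U\le(1+\lambda)\sigma$ gives
\[
\sum_{i\ne\ell}v_iq_i^2\le\lambda^2-U^2\le2\lambda(1+\lambda)\sigma\le4\lambda^2\sigma .
\]
This proves the claim.

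We now combine \eqref{eq:identity}, \eqref{eq:vi} and \eqref{eq:young} with the bound $\sum_iv_i\varphi(b_i)\le\Psi(h)$ from \eqref{eq:psi}:
\[
\frac{\Psi(h)-\Psi(h^+)}{\alpha}\ge\theta\Big(\Psi(h)-\delta-(1-\sigma/2)\Psi(h)-12\lambda^2\Big)\ge\frac\sigma4\Psi(h)-18\,\delta .
\]
By (b), $18\alpha\delta\le36(G(h)-G(h^+))$. Hence $P(h^+)\le P(h)-\alpha\sigma\Psi(h)/4$, and (d) follows from $P\le37\Psi$.

\paragraph{Part (e).} Write $\Psi=\Psi(h)\le1/4$. Since $\varphi(b_i)\le\Psi$, \eqref{eq:phi} gives $|b_i|\le2\sqrt\Psi$. By (a), $\lambda\le2\sqrt\Psi$, so $1-\alpha\le2\lambda\le4\sqrt\Psi$. Rearranging the equality in \eqref{eq:identity} and using \eqref{eq:vi} and \eqref{eq:range},
\[
\frac{\Psi-\Psi(h^+)}{\alpha}=\delta+\sum_iv_ib_iu_i-\sum_i\frac{\alpha v_i(1+b_i)u_i^2}{1+\alpha u_i}\ge\Psi-\sum_iv_ib_iu_i^2\ge\Psi-8\Psi^{3/2}.
\]
Therefore $\Psi(h^+)\le(1-\alpha)\Psi+8\Psi^{3/2}\le12\Psi^{3/2}$. \qed

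\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We index the quantities of iteration $k$ by $k$. The loss is nonincreasing by Lemma~\ref{lem:step}(b). By part (a), $E(h^0)\le f(h^*)+\Delta$ and $E(h^k)\ge f(h^*)-G(h^k)\ge f(h^*)-\Delta$. Summing parts (b) and (c) therefore gives
\begin{equation}\label{eq:budget}
\sum_k\alpha_k\lambda_k^2\le2\Delta,\qquad \sum_k\alpha_kU_k^3\le146\,\Delta .
\end{equation}
Fix $\eta>0$, and let $K$ be any index with $\Psi(h^K)>\eta$. Since $\Psi\le P\le37\Psi$, part (d) gives
\begin{equation}\label{eq:time}
\sum_{k<K}\alpha_k\sigma_k\le\Lambda,\qquad\text{where }\ \Lambda=148\log\frac{37\,\Psi(h^0)}{\eta}.
\end{equation}
We bound $K$ in three ways.

\paragraph{The proposed step.} Here $\sigma_k\ge1/2$, so $\sum_{k<K}\alpha_k\le2\Lambda$. Let $I=\{k<K:U_k>1\}$. The other iterations have $\alpha_k\ge1/3$, so $K\le|I|+6\Lambda$. For $k\in I$ we have $\alpha_kU_k\ge1/3$, that is, $\alpha_k^{-2}\le27\alpha_kU_k^3$. By H\"older's inequality and \eqref{eq:budget},
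\begin{equation}\label{eq:cube}
|I|\le\Big(\sum_{k\in I}\alpha_k\Big)^{2/3}\Big(\sum_{k\in I}\alpha_k^{-2}\Big)^{1/3}=O(\Lambda^{2/3}\Delta^{1/3}).
\end{equation}

\paragraph{The proposed step, in terms of the rank.} Suppose that $h^0$ is $\kappa$-balanced. In the $r$-dimensional range of $A$, consider the convex bodies
\[
\mathcal B_k=\{z\in\operatorname{range}(A):\ |z_i|\le(Ah^k)_i\text{ for all }i\}.
\]
By \eqref{eq:vi} and induction, $c^Th^k\le n$. Hence $h^k\le\kappa h^0$ and $\mathcal B_k\subseteq\kappa\mathcal B_0$. By \eqref{eq:range}, every iteration satisfies $\mathcal B_{k+1}\supseteq(1-\alpha_ka_k)\mathcal B_k\supseteq e^{-2\alpha_k}\mathcal B_k$.

Let now $k\in I$ and $w=As^k$. Since $w\ge0$,
\[
\mathcal B_{k+1}\supseteq(1-\alpha_k)\mathcal B_k+\alpha_k[-w,w],
\]
where $[-w,w]$ is the segment between $-w$ and $w$. As $U_k>1$, some row has $w_i=(1+U_k)(Ah^k)_i$. Every chord of $(1-\alpha_k)\mathcal B_k$ parallel to $w$ thus has length at most $2\|w\|_2/(1+U_k)$. Adding the segment lengthens it by $2\alpha_k\|w\|_2$, which multiplies its length by at least $1+\alpha_k(1+U_k)\ge3/2$. By Fubini's theorem and $\alpha_k\le1/3$,
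\[
\vol(\mathcal B_{k+1})\ge\tfrac32(1-\alpha_k)^r\vol(\mathcal B_k)\ge\tfrac32e^{-2r\alpha_k}\vol(\mathcal B_k).
\]
Multiplying over all $k<K$ gives $(3/2)^{|I|}e^{-4r\Lambda}\le\kappa^r$, so
\begin{equation}\label{eq:rank}
|I|=O\big(r(\Lambda+\log\kappa)\big).
\end{equation}

\paragraph{The damped step.} Let $J=\{k<K:\lambda_k>1\}$. The other iterations have $\alpha_k\sigma_k\ge\alpha_k^2\ge1/4$, so $K\le|J|+4\Lambda$. For $k\in J$,
\[
\frac1{\alpha_k\sigma_k}\le
\begin{cases}
2(1+\lambda_k)\le8\alpha_k\lambda_k^2&\text{if }\sigma_k\ge1/2,\\
\alpha_k^{-2}\le8\alpha_kU_k^3&\text{if }\sigma_k<1/2 .
\end{cases}
\]
By \eqref{eq:budget}, these numbers sum to $O(\Delta)$. With \eqref{eq:time}, the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:square}
|J|=O(\Lambda^{1/2}\Delta^{1/2}).
\end{equation}

\paragraph{Conclusion.} Take $\eta=1/288$, so that $\Lambda=O(L)$. The estimates above bound the number of iterations needed to reach $\Psi\le\eta$. From then on, Lemma~\ref{lem:step}(e) reads $144\Psi(h^+)\le(144\Psi(h))^{3/2}$, with $144\Psi(h)\le1/2$. So $G\le\Psi\le\eps$ after $O(\log\log(1/\eps))$ more iterations.

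Parts 1 and 2 follow from \eqref{eq:cube} and \eqref{eq:square}. The first bound of part 3 follows from \eqref{eq:cube}, \eqref{eq:rank} and \eqref{eq:start}. For the second, take $\eta=\eps n$ in \eqref{eq:rank}; then $\Lambda=O(\log(\kappa/\eps))$ by \eqref{eq:start}. \qed

\section{Proof of Theorem~\ref{thm:ls}}\label{app:ls}

\paragraph{Upper bound.} This is the classical estimate, which we include for completeness. Suppose that $G(h)>1$, so that $\Psi=\Psi(h)>1$. We separate the rows with $|b_i|\le1$ from the others and use \eqref{eq:phi}, \eqref{eq:psi} and $v_i\ge1$. This gives $\sum_iv_ib_i^2\le4\Psi+(4\Psi)^2\le20\Psi^2$. Evaluating $Q_h$ at $h+t(h^*-h)$ with $t=1/(20\Psi)$ shows that $\mu\ge t\Psi-10t^2\Psi^2=1/40$. By Lemma~\ref{lem:step}(a), exact line search decreases the loss by at least $1/80$.

\paragraph{The instance.} We give the instance in the form \eqref{eq:f}. The columns are $j=0,\dots,K$. There are light rows $i=-K,\dots,2K$ of count $1$, and a heavy row $\star$ of count $\nu=76000K$, so that $n=\nu+3K+1$. We set
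\[
A_{i,j}=p(j-i)\quad\text{with}\quad p(m)=1+20m^2,\qquad A_{\star,j}=\nu+760j .
\]
Every row is a polynomial of degree at most $2$ in $j$, so $r\le3$. We choose $c$ so that the Newton point of $e_k$ is $e_{k+1}$.

Fix $0\le k<K$. Define $u$, $\lambda_k$ and $y$ from $x=A_k$ and $As=A_{k+1}$, and index the light rows by $m=k-i$. The range of $m$ consists of $\{-K,\dots,K\}$ and of $K$ other integers. We have $u_m=20(2m+1)/p(m)$. Hence $u_0=20$ and $y_0=-19$, while for $m\ne0$,
\[
-1<u_m<3,\qquad |u_m|\le\frac3{|m|},\qquad |20y_m|\le\frac2{m^2}.
\]
For the heavy row, $u_\star=760/(\nu+760k)$, which gives $\nu u_\star^2\le8$ and $0.98\le y_\star\le1$. Since $\sum_{m\ne0}m^{-2}<10/3$, we get $400\le\lambda_k^2\le438$. We define
\[
c_0=n-400,\qquad c_{k+1}=n-\lambda_k^2\quad(0\le k<K).
\]
Any two of these costs differ by at most $38$.

\paragraph{The Newton points.} We check \eqref{eq:kkt} for $s=e_{k+1}$. First, $y^TA_{k+1}=\sum_iv_i(1-u_i^2)=c_{k+1}$, so $\pi_{k+1}=0$. For $j=k+1+t$, we have $p(m+1+t)-p(m+1)=20(t^2+2t+2mt)$. Therefore
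\[
\pi_j=c_j-c_{k+1}+Yt^2+(2Y-2Z-760y_\star)\,t,\qquad Y=-20\sum_my_m,\quad Z=20\sum_mm\,y_m .
\]
The bounds on $y_m$ give $|Y-380|\le7$. Next,
\[
Z=\sum_m\frac{20m}{p(m)}-\sum_m\frac{20m\,u_m}{p(m)} .
\]
In the first sum the terms with $|m|\le K$ cancel, and each of the $K$ others is at most $1/K$ in absolute value. The second sum is at most $\sum_{m\neq0}3/m^2\le10$ in absolute value. So $|Z|\le11$ and $|2Y-2Z-760y_\star|\le52$. It follows that
\begin{equation}\label{eq:slack}
283\,t^2\le\pi_{k+1+t}\le477\,t^2 .
\end{equation}
Thus $e_{k+1}$ is a Newton point whenever $Ah=A_k$. It is the only one, because all Newton points share the same $u$ and $\pi$.

\paragraph{The starting point.} Let $\zeta=n^{-3}$. We replace $A_0$ by $A_0-\zeta\sum_{j\ge1}A_j$ and $c_0$ by $c_0-\zeta\sum_{j\ge1}c_j$, and we start from $h^0=(1,\zeta,\dots,\zeta)$. The new column is positive and the rank is unchanged. All costs are at least $n/2$ and $c^Th^0=n-400$, so $h^0$ is $2n^3$-balanced. The vector $Ah^0$ is the old column $A_0$. By \eqref{eq:slack}, for each $k$ the new value of $\pi_0$ is at least $283-477K^3\zeta>0$. The Newton points are therefore unchanged.

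\paragraph{The step sizes.} By \eqref{eq:line}, the derivative of $t\mapsto f(h+td)$ at $t=1$ is
\[
-\delta+\sum_i\frac{v_iu_i^2}{1+u_i}.
\]
The rows $m=0$ and $m=-1$ each contribute $400/21$ to this sum. The other light rows have $1+u_m\ge1/4$ and contribute at most $120$ together. The heavy row contributes at most $8$. The sum is thus less than $200\le\lambda_k^2/2\le\delta/2$. By convexity, the derivative is below $-\delta/2$ on all of $[0,1]$.

The full step therefore passes the Armijo test and decreases the loss by at least $200$. Longer steps are infeasible, since $h^k_k>0=s^k_k$, so it is also the exact line search step. All three rules give $h^k=e_k$ for $1\le k\le K$, and
\[
G(h^k)\ge f(h^k)-f(h^K)\ge200(K-k).
\]
Finally, $c^Th^*=n$ implies $\|h^*\|_1\le2$. Hence
\[
\Delta\le\nu\log2.02+\sum_{i=-K}^{2K}\log\frac{162K^2}{p(i)}=O(K)
\]
by Stirling's formula. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

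\paragraph{The instance.} The columns are $j=0,\dots,m$. There are light rows $i=0,\dots,m-1$ of count $1$, and a heavy row $\star$ of count $\nu=20000m^3$. We set
\[
A_{i,j}=1+50m\,(j-i)_+,\qquad A_{\star,j}=1,\qquad c_j=\nu+100m\,(m-j)^2 .
\]
Note that $\nu\le c_j\le1.005\nu$. With the zero-count row of Section~\ref{sec:structure}, we have $M=m+2$. Let $h^0_j=\zeta=n^{-3}$ for $j\ge1$, and choose $h^0_0$ so that $c^Th^0=n$. This point is $2n^3$-balanced. Since $\|h^*\|_1\le1.005\|h^0\|_1$,
\[
\Delta\le n\log1.005+m\log(1+50m^2)\le\nu/100 .
\]

\paragraph{Scale of the iterates.} Let $h\ge0$ satisfy $f(h)\le f(h^0)$, and let $s$ be a Newton point of $h$. With $\tau=c^Th/n$, we have $n\varphi(\tau-1)=f(h)-f(h/\tau)\le\Delta$, so $0.8\le\tau\le1.2$. By Lemma~\ref{lem:step}(a), $\nu u_\star^2\le\lambda^2\le4\Delta$, so $|u_\star|\le0.2$. As $1+u_\star=\|s\|_1/\|h\|_1$, we obtain
\begin{equation}\label{eq:scale}
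0.79\le\|h\|_1\le1.21,\qquad \|s\|_1\ge0.63 .
\end{equation}

\paragraph{One coordinate at a time.} Suppose in addition that $h_j\le\zeta$ for all $j>k$, where $0\le k\le m-2$. We claim that $s_j=0$ for all $j>k+1$.

With $y$ and $\pi$ as in \eqref{eq:kkt},
\begin{equation}\label{eq:diff}
\pi_{j+1}-\pi_j=c_{j+1}-c_j-50m\sum_{i=0}^{j}y_i\qquad(0\le j<m).
\end{equation}
Every light row has $y_i\le2/x_i\le2/\|h\|_1<3$. The second differences of $\pi$ are therefore $200m-50m\,y_j>0$. Being nonnegative and strictly convex, the sequence $\pi$ vanishes on at most two indices, which are then adjacent. These indices contain the support of $s$.

Assume that $s_\ell>0$ for some $\ell\ge k+2$. Then $s$ is supported on $\{k+1,\dots,m\}$, so $(As)_k\ge50m\|s\|_1$. On the other hand, $x_k\le\|h\|_1+50m^3\zeta\le1.25$. By \eqref{eq:scale},
\[
y_k=\frac2{x_k}-\frac{(As)_k}{x_k^2}\le3-20m,\qquad\text{so}\qquad\sum_{i=0}^ky_i\le-17m .
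\]
Now \eqref{eq:diff} gives $\pi_{k+1}-\pi_k\ge-200m^2+850m^2>0$. By convexity, $\pi_\ell>\pi_k\ge0$, which contradicts $s_\ell>0$. This proves the claim.

\paragraph{Conclusion.} By the claim and induction, every Newton-guided sequence satisfies $h^k_j\le\zeta$ for all $j>k$, as long as $k\le m/2$. We compare $h^k$ with $h'=\|h^k\|_1e_m$. The last column of $A$ dominates the others, so $Ah'\ge Ah^k$. Therefore
\[
G(h^k)\ge c^T(h^k-h')=100m\sum_j(m-j)^2h^k_j\ge25m^3(0.79-m\zeta)\ge\frac n{2000}.
\]
This completes the proof. \qed

\end{document}
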